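# Three-Error Correction by a Two-Bit LDPC Decoder: A Corrected Expansion Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the (2,2,1) two-bit decoder on column-weight-four LDPC codes without 4-cycles. Sassatelli, Chilappagari, Vasic and Declercq stated that five expansion conditions guarantee the correction of three errors within three iterations. We show, by a code of length 13, that this is false as stated, and we give a short proof of a corrected theorem. Under the same five conditions, every pattern of at most three errors is corrected within three iterations unless it is the base of a twelve-variable configuration that we call a crown. When every check has degree at least two, the decoder fails on exactly these patterns. One further expansion condition excludes crowns. We also show that the four non-redundant original conditions cannot be lowered, although a particular code may violate one of them and still correct three errors.

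## I. Introduction

Message passing decoders for low-density parity-check (LDPC) codes on the binary symmetric channel go back to Gallager [1], whose algorithms A and B use one-bit messages. Richardson and Urbanke [2] studied larger message alphabets. Sipser and Spielman [3] derived error correction guarantees for bit flipping from the expansion of the Tanner graph, and Burshtein and Miller [4] did so for message passing. Chilappagari *et al.* [5] gave conditions on small sets of variables for correcting three errors in column-weight-four codes under Gallager B decoding.

Say that a Tanner graph satisfies $k\to\ell$ if every set of $k$ variables has at least $\ell$ neighboring checks. The main theorem of Sassatelli *et al.* [6, Theorem 1] concerns column-weight-four graphs without 4-cycles. It states that the (2,2,1) two-bit decoder corrects up to three errors within three iterations if and only if

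$$4\to11,\qquad 5\to12,\qquad 6\to14,\qquad 8\to16,\qquad 9\to18. \tag{1}$$

The argument in [6], the only one we know of, lists the messages for five error subgraphs and uses five lemmas, several with further subcases. Its necessity part exhibits a failing graph for each condition except the redundant $5\to12$.

**This theorem cannot be proved as stated, because (1) is not sufficient.** Our contributions are the following.

(a) Assuming (1), we give a short proof of the claimed correction for every pattern except the base of a crown. If all checks have degree at least two, every excepted pattern really fails.

(b) We give a graph that satisfies (1), has all check degrees at least two, and contains a crown.

(c) We prove necessity in the sense argued in [6], and show that it does not hold graph by graph.

The proof replaces the message lists and lookup tables by lower bounds on messages. In the two hard cases, it replaces the enumeration of subgraphs by one closure argument and one count. The division according to how the errors overlap, and the count in Case 2, come from [5], [6]. The closure in Case 3 streamlines the counting in [5, Lemmas 9 and 10]. It plays a role similar to the isolation assumption of Planjery *et al.* [7]. No result of these papers is assumed.

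Section II describes the decoder, Section III proves the corrected theorem, and Section IV gives the counterexample. Necessity is treated in the Appendix.

## II. The Two-Bit Decoder

In all graphs below, each variable has four checks and two variables share at most one check. We write $N(X)$ for the set of checks of a set $X$ of variables.

Messages lie in $\{-2,-1,1,2\}$. In iteration $j$, a variable $v$ sends $\omega_j(v,c)$ to each of its checks $c$, and $c$ returns $\varpi_j(c,v)$. Put $R_v=2$ if $v$ is received as 0, and $R_v=-2$ otherwise. The rules of [6] are as follows.

- Initially, $\omega_1(v,c)=R_v/2$.
- The sign of $\varpi_j(c,v)$ is the product of the signs of the messages $\omega_j(u,c)$ with $u\ne v$. Its magnitude is 2 if all these messages have magnitude 2, and 1 otherwise.
- For $j>1$, let $\sigma$ be the sum of the messages that $v$ received in iteration $j-1$ from its three checks other than $c$. Then $\omega_j(v,c)$ is $R_v+\sigma$ clipped to $[-2,2]$, with 0 replaced by $R_v/2$.
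- After each iteration, $v$ adds $R_v$ to its four incoming messages. Its estimate is 0 if the total is positive, 1 if it is negative, and the received bit if it is zero.

The decoder stops when the estimate is a codeword. By symmetry, we assume that the zero word was sent. Let $E$ be the set of *errors*, the variables received as 1, and call the other variables *good*. The variable rule becomes:

| message sent | $-2$ | $-1$ | $1$ | $2$ |
|---|---|---|---|---|
| good variable | $\sigma\le-4$ | $\sigma=-3$ | $\sigma=-2,-1$ | $\sigma\ge0$ |
| error | $\sigma\le0$ | $\sigma=1,2$ | $\sigma=3$ | $\sigma\ge4$ |

An error is corrected exactly when its four incoming messages sum to at least 3. A good variable is estimated wrongly exactly when they sum to at most $-3$, which requires at least three negative messages. At checks, we repeatedly use the bound

$$\varpi_j(c,v)\ \ge\ \min_{u\ne v}\omega_j(u,c),$$

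where an empty minimum is 2.

*Remark:* The update table printed in [6] differs from the algebraic rule for one symmetric pair of inputs, a good variable with $\sigma=-4$ and an error with $\sigma=4$. It gives magnitude 1 there. None of our arguments depends on this magnitude.

## III. Correction of Three Errors

Let $|E|\le3$. A check is *inner* if it lies in $N(E)$, and *outer* otherwise. An inner check is *double* if it contains exactly two errors, and *odd* otherwise. A good variable meets each error at most once, so it has at most three inner checks. There are at most three double checks. If there are three, we call $E$ a *triangle*, and then $|N(E)|=9$.

**Definition 1.** A *crown* consists of a triangle $E$, called its *base*, and nine further variables $u_1,\dots,u_4,w_1,\dots,w_4,v$ such that, relative to $E$:

- $u_k$ has two odd checks and two outer checks $p_k,q_k$;
- $w_k$ has two odd checks and also lies on $p_k$;
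- the checks of $v$ are $q_1,q_2,q_3,q_4$.

A crown has twelve variables and at most $9+4\cdot3=21$ checks.

**Theorem 1 (Corrected expansion theorem).** *Let $G$ be a column-weight-four Tanner graph without 4-cycles that satisfies (1).*

*(a) The (2,2,1) decoder corrects, within three iterations, every set of at most three errors that is not the base of a crown. In particular, if $G$ also satisfies $12\to22$, it corrects every set of at most three errors within three iterations.*

*(b) If every check has degree at least two, the base of a crown is never corrected within three iterations. For such $G$, the decoder therefore corrects up to three errors within three iterations if and only if $G$ has no crown.*

We first record how decoding starts.

**Lemma 1.** *We have $\varpi_1(c,v)=-1$ if $v$ is good and $c$ is odd, or if $v$ is an error and $c$ is double. Otherwise $\varpi_1(c,v)>0$. In iteration 2:*

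- *an error sends to $c$ at least $1$ if none of its other checks is double, and at least $-1$ if exactly one is;*
- *a good variable sends to $c$ the value $2$ if at most one of its other checks is odd, at least $1$ if two are, and $-1$ if three are.*

*Proof:* The sign of $\varpi_1(c,v)$ is given by the parity of the number of errors on $c$ other than $v$. Its magnitude is 1 unless $c$ has degree one. The rest follows from the table. ∎

In particular, the first estimate is right on all good variables.

*Proof of Theorem 1(a):* We distinguish cases by the number of double checks, and show that one of the first three estimates is zero. Afterwards we check that the decoder does not stop earlier at another codeword.

**Case 1: no double check.** Every error receives four positive messages in iteration 1, so the first estimate is zero.

**Case 2: one double check.** Let $e_1,e_2$ be the errors on it, and consider iteration 2. By Lemma 1, all messages are at least $-1$. Negative messages to checks can go only from $e_1,e_2$ to their odd checks, and from good variables with three odd checks to their outer check. Hence every error receives four positive messages.

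Suppose that a good variable $v$ is estimated wrongly, so that it receives $-1$ four times. It has $k\ge2$ checks outside the seven checks of $e_1,e_2$. Each of them is the outer check of another good variable with three odd checks, one from each error. Choose one such variable for each of these checks, obtaining a set $U$ of size $k$.

The $k+3$ variables of $U\cup\{e_1,e_2,v\}$ have at most $7+2k$ checks. This violates $5\to12$ if $k=2$, and $6\to14$ if $k=3$. If $k=4$, then $U\cup E\cup\{v\}$ has at most $11+4$ checks, which violates $8\to16$. So the second estimate is zero.

**Case 3: two double checks.** Here $|N(E)|=10$. Let $e_0$ be the error on both double checks, and let $e_1,e_2$ be the others.

Start with $F=E$. As long as some variable outside $F$ has at least three checks in $N(F)$, add one such variable to $F$. A third addition would violate $6\to14$, so there are at most two. By $4\to11$ and $5\to12$, each added variable brings exactly one new check, which we call its *exit*.

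*Claim: in iterations 1 to 3, a good variable can send a negative message only if it lies in $F$, and only to its exit.*

This is clear in iteration 1. Assume it for iteration $j\le2$. A good variable then receives negative messages in iteration $j$ only from inner checks and from exits of other variables. At most one of these messages is $-2$, since by Lemma 1 no variable except $e_0$ can have sent $-2$. To send a negative message in iteration $j+1$, it therefore needs negative messages from all three other checks. A variable outside $F$ receives at most two negative messages, and an added variable receives a positive one from its exit. The claim follows.

In particular, good variables send only positive messages to inner checks. By Lemma 1, every message reaching an error in iteration 2 is then positive, except that $e_1$ and $e_2$ may receive $-1$ from their double check. So in iteration 3 the errors send positive messages to double checks, and at least $-1$ to odd checks. Thus all errors are corrected, and all inner checks send at least $-1$.

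Each good variable receives a sum of at least $-2$ in iteration 3:

- A variable outside $F$ receives at most two negative messages.
- The first added variable has three inner checks and receives a positive message from its exit.
- Every other variable on the exit of the second added variable lies outside $F$. It has at most one further check in $N(F)$, so it has $\sigma\ge0$ and sends 2 to that exit. The second added variable therefore receives at least $2-2-1-1$, since only the first exit can send it $-2$.

So the third estimate is zero.

**Case 4: $E$ is a triangle.** By $4\to11$, no good variable has more than two inner checks. Let $T$ be the set of good variables with exactly two. Part (iii) of the next lemma is needed only to exhibit failures.

**Lemma 2.** *Let $E$ be a triangle in a graph satisfying $4\to11$.*

*(i) In iteration 3, a good variable $x$ sends $2$ to $c$ unless $x\in T$ and $c$ is outer. All errors are corrected in this iteration.*

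*(ii) If $x\in T$ has outer checks $p,q$, then $\omega_3(x,q)\ge-1$. Equality requires that $x$ and another variable on $p$ each have two odd checks.*

*(iii) Suppose that all checks of $E\cup T$ have degree at least two. Then the first two estimates are nonzero, and in iteration 3 odd checks send $-2$ to good variables. If $x\in T$ has two odd checks, then $\omega_3(x,q)$ is $-1$ when another variable on $p$ has two odd checks, and $1$ otherwise.*

*Proof:* In iteration 2, good variables send 2, except that those with two odd checks may send 1 to outer checks. Errors send $\pm1$ to double checks, since $1\le\sigma\le3$. So outer checks return positive messages, double checks return $\pm1$, and each odd check returns 2 to its error.

(i) At most one of the other checks of $x$ is inner, so $\sigma\ge-2+1+1=0$. An error sends a positive message to each of its double checks, since $\sigma\ge2+2-1$. Hence errors receive only positive messages.

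(ii) We have $\sigma\ge-2-2+1$. Equality forces both inner checks to be odd and $\varpi_2(p,x)=1$. The latter requires another variable on $p$ with two odd checks.

(iii) All messages reaching $E\cup T$ in iteration 1 are now $\pm1$. In iteration 2, errors therefore send $-1$ to double checks and $-2$ to odd checks, while good variables with two odd checks send 1 to outer checks. Each error receives $(-1,-1,1,1)$ and then $(-1,-1,2,2)$. It stays uncorrected, and again sends $-2$ to its odd checks in iteration 3. Thus odd checks send $-2$ to good variables in iterations 2 and 3. Finally, $\omega_3(x,q)$ is computed from $\sigma=-4+\varpi_2(p,x)$, which is $-3$ or $-2$ in the two situations stated. ∎

Call two members of $T$ *mates* if they share an outer check. No variable has two mates, since these three variables and $E$ would have at most $9+4$ checks, against $6\to14$.

Suppose that a good variable $v$ is estimated wrongly in iteration 3. Call $u\ne v$ an *attacker* if it sends a negative message to an outer check of $v$ in that iteration. By Lemma 2, an attacker lies in $T$ and has a mate on its other outer check, and both have two odd checks. Since $v$ receives at least three negative messages, an attacker exists. Hence $v\notin T$, for otherwise that attacker would have two mates.

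Thus $v$ has at most one inner check, and its outer checks send at least $-1$. It receives no 2, since its sum would then be at least $-2$. By Lemma 2(i),

$$v\notin T,\ \text{ and every outer check of } v \text{ contains a member of } T. \tag{2}$$

Choose a member of $T$ on each outer check of $v$, taking an attacker where possible. Let $U$ be the set chosen. Since the sum at $v$ is at most $-3$, either $|U|=3$ and $U$ contains at least two attackers, or $U$ consists of four attackers.

One count deals with both possibilities. If $U\subseteq Y\subseteq T$ and $Y$ contains two pairs of mates, then $E\cup Y\cup\{v\}$ has $|Y|+4$ variables and at most $9+2|Y|-2$ checks. By $8\to16$ and $9\to18$, every such $Y$ has at least six elements.

Suppose $|U|=3$, with attackers $u,u'\in U$. They are not mates, since $E\cup\{u,u',v\}$ would then have at most $9+3+1$ checks. Adding their mates to $U$ gives a set $Y$ as above with at most five elements, a contradiction.

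So $U$ consists of four attackers. If two of them were mates, adding the mate of a third would again give $|Y|\le5$. Their four mates are therefore distinct and lie outside $U$. Together with $U$, $v$ and $E$, they form a crown with base $E$, contrary to the hypothesis. So the third estimate is zero.

**No earlier stop.** The support of a codeword of weight $w$ has at most $2w$ checks. Sets of $1,\dots,5$ variables have at least $4,7,9,11,12$ checks, so nonzero codewords have weight at least six. The first estimate is supported in $E$. The second is supported in $F$ in Case 3 and in $E$ in Case 4, because all other variables receive at most two negative messages. These sets have at most five elements. ∎

*Proof of Theorem 1(b):* By Lemma 2(iii), the first two estimates are nonzero and $\omega_3(u_k,q_k)=-1$. The only mate of $u_k$ is $w_k$, so no other member of $T$ lies on $q_k$. By Lemma 2(i), $v$ receives $-1$ from all four checks, and the third estimate is nonzero too. ∎

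## IV. Limits of the Expansion Conditions

As noted in [5], $4\to11$ implies $5\to12$. Indeed, if five variables had at most 11 checks, deleting any one of them would lose no check. Every check would then contain at least two of them, leaving at most 10 checks, against $4\to11$.

**Theorem 2.** *The following hold for column-weight-four graphs without 4-cycles and three iterations of the (2,2,1) decoder.*

*(a) There is a graph with 13 variables and 21 checks, all of degree at least two, that satisfies (1) and has an uncorrected pattern of three errors.*

*(b) Let $k\to\ell$ be one of $4\to11$, $6\to14$, $8\to16$, $9\to18$. There is a graph with an uncorrected pattern of three errors that satisfies $k\to\ell-1$, the other conditions of (1), and $12\to22$.*

*(c) There is a graph that violates $9\to18$ on which every pattern of at most three errors is corrected.*

We prove (a) here, and (b) and (c) in the Appendix.

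*Proof of (a):* Take the checks $1,\dots,9$ and $p_k,q_k,r_k$ for $1\le k\le4$. The graph $G^*$ has the following variables, listed by their checks:

$$e_1=\{1,2,7,8\},\qquad e_2=\{3,4,7,9\},\qquad e_3=\{5,6,8,9\},$$

$$\begin{aligned}
u_1&=\{1,3,p_1,q_1\}, & w_1&=\{2,5,p_1,r_1\},\\
u_2&=\{1,4,p_2,q_2\}, & w_2&=\{2,6,p_2,r_2\},\\
u_3&=\{1,6,p_3,q_3\}, & w_3&=\{2,3,p_3,r_3\},\\
u_4&=\{1,5,p_4,q_4\}, & w_4&=\{2,4,p_4,r_4\},\\
v&=\{q_1,q_2,q_3,q_4\}, & v'&=\{r_1,r_2,r_3,r_4\}.
\end{aligned}$$

There are no 4-cycles, every check has degree at least two, and $E=\{e_1,e_2,e_3\}$ is the base of a crown. By Theorem 1(b), it suffices to verify (1).

Let a set $X$ contain $i$ errors and $t$ of the variables $u_k,w_k$. Let it meet $\pi$ of the pairs $\{u_k,w_k\}$ and have $m$ odd checks. Put

$$a=|N(X)\cap N(E)|-i,\qquad b=|N(X)\setminus N(E)|-|X\setminus E|.$$

Then $|N(X)|=|X|+a+b$. We need $a+b\ge7,8,8,9$ for $|X|=4,6,8,9$, respectively.

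For $i=0,1,2,3$, the value of $a$ is $m,\ m+1,\ m+1,\ 6$. Clearly $m\ge2i$. Also $m\ge2\sqrt t$, because the odd checks of the $u_k,w_k$ form distinct edges of a bipartite graph between $\{1,2\}$ and $\{3,4,5,6\}$. These bounds give

$$a\ge3,4,5,6\quad\text{when}\quad i+t\ge2,3,5,7,\ \text{respectively}. \tag{3}$$

- *$X$ contains exactly one of $v,v'$.* Besides the four checks of that variable, $X$ has at least $t$ outer checks. So $b\ge3$, and (3) suffices.
- *$X$ contains both.* Then $b=6+\pi-t\ge6-\lfloor t/2\rfloor$. For the four sizes, $b\ge5,4,3,3$ and $a\ge3,4,5,6$.
- *$X$ contains neither.* Then $b=\pi$, and (3) suffices if $\pi\ge3$. Otherwise $|X|$ is 4 or 6, and two possibilities remain.
  - If $(|X|,\pi)$ is $(4,1)$ or $(6,2)$, then either $i=3$, or $i=2$ and $X$ contains a whole pair. A whole pair has an odd check of each error, so $a\ge6$ either way.
  - If $(|X|,\pi)=(4,2)$, then $a\ge5$. Indeed, $m\ge4$ when $i\ge1$, and two whole pairs have $m\ge5$. ∎

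*Remark:* The gap in [6] is in Case 5 of its Appendix. There, a variable receiving four messages $-1$ is represented by a single configuration, which violates $8\to16$. This misses the possibility of four attackers whose mates are four further variables.

## V. Conclusion

For column-weight-four codes without 4-cycles that satisfy (1), crowns are the only obstruction to correcting three errors within three iterations of the (2,2,1) decoder. The proof uses a closure of at most five variables when the errors have two double checks, and a count of mates when they have three. Adding $12\to22$ to (1) restores the guarantee claimed in [6]. The number 22 cannot be lowered, since $G^*$ satisfies $12\to21$.

## Appendix

*Proof of Theorem 2(b):* Let $H_k$ consist of $E$, some further variables of $G^*$, and one new variable $y$, as follows. Here $z$ is a new check.

| graph | further variables of $G^*$ | $y$ | number of checks |
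|---|---|---|---|
| $H_4$ | none | $\{1,3,5,z\}$ | 10 |
| $H_6$ | $u_1,w_1$ | $\{4,6,q_1,z\}$ | 13 |
| $H_8$ | $u_1,w_1,u_2,w_2$ | $\{q_1,r_1,q_2,r_2\}$ | 15 |
| $H_9$ | $u_1,w_1,u_2,w_2,u_3$ | $\{5,q_1,q_2,q_3\}$ | 17 |

Each $H_k$ has $k$ variables and no 4-cycles.

**Expansion.** We check that the proper subsets $X$ of $H_k$ satisfy (1). By part (a), we may assume $y\in X$. There is nothing to check in $H_4$. In $H_6$, any four variables include one of the pairs $\{e_1,y\}$, $\{e_2,w_1\}$, $\{e_3,u_1\}$, whose members share no check. They therefore have at least $16-5$ checks.

For $H_8$ and $H_9$, use the notation of Section IV. If $b\ge3$, then (3) suffices, so assume $b\le2$.

- In $H_8$, $b$ is 3 minus the number of whole pairs in $X$. Two whole pairs force $|X|=6$, $a=7$ and $b=1$, which suffices. With one whole pair, $b=2$ and $m\ge t+2$.
- In $H_9$, $b$ is 2 plus the number of indices $j$ with $w_j\in X$ and $u_j\notin X$. So $b=2$, and each $w_j\in X$ comes with $u_j$. If $t\ge1$, then $X$ has the checks 1 and 5. The variables $u_1,u_2,u_3,w_1$ contribute the further checks $3,4,6,2$, respectively. The variable $w_2$ contributes one more, 2 or 6, unless $t=5$.

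In the remaining cases, then, $b=2$, and either $i=3$ or $m\ge\min(t+2,6)$. Together with $m\ge2i$ and (3), this gives $a\ge5,6,6$ for $|X|=4,6,8$, as required.

Now attach to each degree-one check of $H_k$ a new variable whose other three checks are new. In the graphs $H_k$, sets of $0,1,\dots,9$ variables have at least $0,4,7,9,10,12,13,14,15,17$ checks. Each attached variable contributes three checks of its own. So sets of size $4,5,6,8,9,12$ that contain an attached variable have at least $12,13,15,17,18,26$ checks. The enlarged graphs thus have the stated expansion.

**Failure.** Take $E$ as the error set in the enlarged graph. For $H_6$, $H_8$ and $H_9$, Lemma 2 shows that the first two estimates are nonzero. It also shows that in iteration 3 the variable $y$ receives at most

$$(-2,-2,-1,2),\qquad(-1,-1,-1,-1),\qquad(-2,-1,-1,1),$$

respectively. So $y$ is estimated wrongly.

For $H_4$, in iteration 2 the errors send $-1$ to double checks, and $y$ sends 1 to its odd checks. Each error then receives at most $(-1,-1,1,2)$, so it again sends negative messages to its double checks in iteration 3. It therefore receives two negative messages in each of the three iterations and is not corrected. ∎

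*Proof of Theorem 2(c):* Take the 16 cells of a $4\times4$ array as checks. Take its rows, its columns and its main diagonal as variables. This graph has no 4-cycles and violates $9\to18$.

It satisfies the other conditions of (1). Any four variables include two disjoint lines, so they have at least 11 checks. Any six include five lines other than the diagonal, which cover at least $20-6=14$ cells. Any eight include all rows or all columns.

The proof of Theorem 1(a) uses $9\to18$ and the absence of crowns only after (2). It therefore suffices to show that no good variable satisfies (2). Up to symmetry, a triangle consists of the diagonal, row 1 and column 2. The only good variables outside $T$ are then row 2 and column 1. Both lie on the outer check $(2,1)$, which contains no member of $T$. ∎
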